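# Correlated weights, smooth scale invariance, and shear-induced chaos in deep networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** At initialization, a ReLU network preserves the variance of its signals and the mean square of small transverse perturbations at every input scale. We determine when smooth activations can have such a line of critical fixed points. We consider fully connected Gaussian networks of width $N$ whose neurons independently draw activations with uniformly bounded first and second derivatives. Two weights entering the same neuron have correlation $\eta/(N-1)$, with $\eta\ge0$. We prove that a nonlinear ensemble with a critical line exists if and only if $\eta\ge1$. With independent weights, therefore, no smooth nonlinear mixture is exactly scale invariant. For every $\eta\ge1$, an explicit mixture of two real-analytic activations is. We then find the finite-width scaling limit of every such ensemble. Perturbations start to grow at depth $L\sim\sqrt N$, rather than $L\sim N$, and their logarithm follows a universal quartic Langevin equation. Finally, we study norm-preserving activations on blocks of $k$ neurons. Smooth nonlinear critical blocks exist exactly when $k\ge4$, and with Haar orthogonal weights they are stable to any depth $o(N)$. All results concern initialization.

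## I. Introduction

A deep network is hard to train when signals or gradients change exponentially with depth. Mean-field theory describes this through a map for the preactivation variance $K$ and two susceptibilities, $\chi_\parallel$ and $\chi_\perp$ [1–3]. A fixed point of the map is critical when both susceptibilities equal one. For the usual smooth activations, critical fixed points are isolated. The ReLU family has a whole line of them, so one initialization is critical for inputs of every magnitude [3]. The cost is a kink, which is an obstacle whenever the loss or the optimizer needs second derivatives.

Lesser and Chowdhury [4] proposed to obtain both properties by letting each neuron draw its activation at random. In a mixture of Tanh and Swish, the leading drifts of the variance cancel at a mixing fraction $p_c$, and the network becomes approximately scale invariant. Their work raises two questions. Can a smooth mixture have an exact critical line? And, as they ask at the end of their paper, how does the transition depend on the width, through a crossover variable $L/N^\alpha$?

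We answer the first question completely, and the second for all smooth mixtures that have a critical line. The deciding quantity is the total correlation $\eta$ between a weight and the other weights entering the same neuron. Below $\eta=1$, the only smooth ensembles with a critical line are linear. This includes the standard initialization, $\eta=0$. From $\eta=1$ onward, an explicit pair of analytic activations has an exact critical line at $p_c=1/2$. The architecture is unchanged, and the initial weight matrix is modified only by a rank-one term. The mixture is essential: a single analytic activation can work only for a discrete set of values of $\eta$.

At finite width, every smooth nonlinear ensemble with a critical line has the exponents $\nu=1$ and $\alpha=1/2$, and we compute the scaling functions. The mechanism is shear. Finite-width noise gives a perturbation a small component along the signal. On a critical line nothing damps this component, and a smooth nonlinearity converts it back into transverse separation. We also show how to remove this effect, using orthogonal weights and activations that act on four neurons at a time.

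Earlier constructions make smooth activations critical at one chosen variance [5,6], or make them approach a linear function as the network grows [7]. Ours is fixed, nonlinear, and critical at all variances. The correlated weight distribution was studied for ReLU networks in Refs. [8,9], where the variance map already contains a squared-mean term and the emphasis is on negative correlations. The established finite-width theory is organized by $L/N$ [3,7,10,11], and the finite-width edge of chaos has been studied numerically and perturbatively [12,13]. The expansion of Ref. [13] requires $N(1-\chi_\parallel)\gg1$, which fails on a critical line. Amplification of weak noise by shear is known in dynamical systems [14,15].

Section II sets up the recursion. Section III proves the threshold $\eta_c=1$, and Sec. IV derives the finite-width scaling. Section V treats neurons with several inputs, and Sec. VI lists open problems. The appendices contain the longer estimates.

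## II. Theoretical framework

### A. Kernel recursion with correlated weights

We consider the network

$$
z_i^{(l+1)}=\sum_{j=1}^N W^{(l+1)}_{ij}\,\sigma^{(l)}_j\big(z^{(l)}_j\big)+b_i^{(l+1)} .
\tag{1}
$$

The activations $\sigma^{(l)}_j$ are drawn independently from an ensemble $\mathcal P$ and then frozen. The overall weight scale is absorbed into $\sigma$. The biases are independent centered Gaussians of variance $C_b$. In each layer, independently,

$$
W_{ij}=\frac{\sqrt{1-\varrho}\,\xi_{ij}+\sqrt{\varrho}\,\xi_i}{\sqrt N},\qquad \varrho=\frac{\eta}{N-1},
\tag{2}
$$

where the $\xi$'s are independent standard Gaussians, $\eta\ge0$, and $N>1+\eta$. The rows of $W$ are independent with covariance $\Sigma/N$, where $\Sigma=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^{T}$ has norm $1+\eta$.

We call $\mathcal P$ **smooth** if almost surely $\sigma\in C^2(\mathbb R)$ and $|\sigma(0)|,|\sigma'|,|\sigma''|\le\Lambda$, for a fixed constant $\Lambda$. Finite mixtures of Tanh, Sin, Swish, GELU and Softplus are smooth. We call $\mathcal P$ **linear** if almost surely $\sigma(z)=cz$, with $c$ possibly random, and nonlinear otherwise.

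Write $\langle\cdot\rangle_K$ for the average over independent $\sigma\sim\mathcal P$ and $z\sim\mathcal N(0,K)$. Define

$$
g=\langle\sigma^2\rangle_K,\qquad m=\langle\sigma\rangle_K,\qquad G=g+\eta m^2+C_b,
\tag{3}
$$

$$
\chi_\parallel=G',\qquad \chi_\perp=\langle\sigma'^2\rangle_K,\qquad S=2\chi_\perp'+4\eta\,m'^2 .
\tag{4}
$$

Primes on these averages denote derivatives in $K$. Gaussian averages of polynomially bounded functions are real-analytic in $K>0$.

Let $\dot z^{(l)}$ be the derivative of $z^{(l)}$ along a fixed direction in input space. Given the earlier layers, the pairs $(z_j^{(l)},\dot z_j^{(l)})$ are independent centered Gaussians. Denote the variance of $z_j^{(l)}$ by $K^{(l)}$, that of $\dot z_j^{(l)}$ by $B^{(l)}$, and their covariance by $A^{(l)}$. We start from

$$
K^{(0)}=K_0>0,\qquad A^{(0)}=0,\qquad B^{(0)}=1 .
$$

This describes an input and an orthogonal displacement, passed through an input layer with independent weights.

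The triple $(K,A,B)$ is a Markov chain, as usual for Gaussian weights [7,13]. To describe one step, put $B_\perp=B-A^2/K$ and write $\dot z_j=(A/K)z_j+\sqrt{B_\perp}\,\zeta_j$, where the $\zeta_j$ are standard Gaussians independent of $z$. Set

$$
x_j=\sigma_j(z_j),\qquad r_j=z_j\sigma_j'(z_j),\qquad n_j=\zeta_j\sigma_j'(z_j),
$$

and use the inner product $(f,\tilde f)=f^T\Sigma\tilde f/N$. The next values are

$$
\begin{aligned}
K^+&=(x,x)+C_b,\\
A^+&=\frac AK(x,r)+\sqrt{B_\perp}\,(x,n),\\
B^+&=\frac{A^2}{K^2}(r,r)+\frac{2A}{K}\sqrt{B_\perp}\,(r,n)+B_\perp(n,n).
\end{aligned}
\tag{5}
$$

**Lemma 1.** For a smooth ensemble, at every width, and conditionally on $(K,A,B)$ with $K>0$,

$$
\mathbb EK^+=G(K),\qquad \mathbb EA^+=\chi_\parallel(K)A,\qquad \mathbb EB^+=\chi_\perp(K)B+S(K)A^2 .
\tag{6}
$$

*Proof.* For independent identically distributed pairs $(f_j,\tilde f_j)$,

$$
\mathbb E(f,\tilde f)=\mathbb E[f_1\tilde f_1]+\eta\,\mathbb Ef_1\,\mathbb E\tilde f_1 .
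$$

Differentiating Gaussian averages gives $\langle zf'\rangle=2K\partial_K\langle f\rangle$ and $\langle z^2f\rangle=K\langle f\rangle+2K^2\partial_K\langle f\rangle$. Hence

$$
\begin{gathered}
\mathbb E(x,x)=G-C_b,\qquad \mathbb E(x,r)=KG',\\
\mathbb E(r,r)=K\chi_\perp+K^2S,\qquad \mathbb E(n,n)=\chi_\perp .
\end{gathered}
\tag{7}
$$

Also $\mathbb E(x,n)=\mathbb E(r,n)=0$, since $\zeta$ is centered. Substitute into Eq. (5). ∎

At infinite width and fixed depth, the fluctuations vanish. Then $K^+=G(K)$, $A$ stays zero, and $B^+=\chi_\perp B$.

### B. Critical lines

An ensemble, together with $\eta$ and $C_b$, has a **critical line** if

$$
G(K)=K,\qquad \chi_\perp(K)=1
\tag{8}
$$

on some open interval of variances. By analyticity, Eq. (8) then holds for all $K>0$, and $\chi_\parallel=1$ as well. This is the exact form of the statistical scale invariance sought in Ref. [4]. It concerns the variance and the two susceptibilities. It does not require the kernel of two distant inputs to be homogeneous.

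Letting $K\to0$ in Eq. (8) shows that a smooth ensemble with a critical line has $C_b=0$ and $\sigma(0)=0$ almost surely. We can therefore use the following form of the classical ground-state identity behind Hardy's inequality.

**Lemma 2.** Let $\mathcal P$ be smooth with $\sigma(0)=0$ almost surely. Then

$$
\chi_\perp(K)-\frac{g(K)}K=\Big\langle\Big(\sigma'-\frac\sigma z\Big)^2\Big\rangle_K .
\tag{9}
$$

The right side vanishes only if $\mathcal P$ is linear.

*Proof.* Gaussian integration by parts gives

$$
\frac gK=\frac1K\Big\langle z\cdot\frac{\sigma^2}z\Big\rangle=\Big\langle\frac{2\sigma\sigma'}z-\frac{\sigma^2}{z^2}\Big\rangle,
$$

which is Eq. (9). If the right side vanishes, $\sigma/z$ is constant on each half-line. The two constants agree because $\sigma$ is differentiable at zero. ∎

## III. Scale invariance from correlated weights: the threshold $\eta_c=1$

**Theorem 1.** Consider the network of Eqs. (1) and (2).

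(a) If $0\le\eta<1$, every smooth ensemble with a critical line is linear.

(b) If $\eta\ge1$, there are two real-analytic activations $\sigma_\pm$, with bounded derivatives of every order $\ge1$, whose equal mixture is nonlinear and has a critical line with $C_b=0$.

The special form of Eq. (2) is not needed for this theorem. For any row covariance $\Sigma/N$ with $\Sigma_{jj}=1$, Lemma 1 holds with $\eta=N^{-1}\sum_{j\ne k}\Sigma_{jk}$. The threshold $\eta=1$ is, for example, the value obtained when neurons share their outgoing weights in pairs.

### A. Absence of a critical line below threshold

*Proof of Theorem 1(a).* On a critical line, $g=K-\eta m^2$ and $\chi_\perp=1$. Lemma 2 becomes

$$
\Big\langle\Big(\sigma'-\frac\sigma z\Big)^2\Big\rangle_K=\frac{\eta\,m(K)^2}{K}.
\tag{10}
$$

Since $2Km'-m=\langle z(\sigma'-\sigma/z)\rangle_K$, the Cauchy–Schwarz inequality gives

$$
(2Km'-m)^2\le\eta\,m^2 .
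$$

Wherever $m\neq0$, it follows that

$$
\frac{d\log|m|}{d\log K}\le\beta\equiv\frac{1+\sqrt\eta}{2}<1 .
$$

Suppose that $m(K_1)\ne0$. Integrating downward from $K_1$ shows that $m$ cannot reach zero, and that

$$
|m(K)|\ge|m(K_1)|\,(K/K_1)^\beta\qquad\text{for }0<K\le K_1 .
$$

But $|\sigma(z)-\sigma'(0)z|\le\Lambda z^2/2$, so $|m(K)|\le\Lambda K/2$. The two bounds contradict each other as $K\to0$. Thus $m\equiv0$, and Eq. (10) with Lemma 2 shows that $\mathcal P$ is linear. ∎

For independent weights, varying the ensemble with depth does not help.

**Corollary 1.** Let $\eta=0$, and give each of finitely many layers its own smooth ensemble and bias variance. Write $K_l=G_l(K_{l-1})$. If $K_L=K_0$ and $\prod_l\chi_{\perp,l}(K_{l-1})=1$ for all $K_0$ in an open interval, then every layer is linear.

*Proof.* No susceptibility vanishes, so each $G_l$ is positive on $(0,\infty)$. By analyticity, both identities hold for all $K_0>0$. Let $K_0\to0$ and work backward from the last layer. Positivity and continuity force $G_l(0)=0$ for every $l$. Hence all biases vanish and all activations satisfy $\sigma(0)=0$.

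Lemma 2 now gives $\chi_{\perp,l}(K_{l-1})\ge K_l/K_{l-1}$, with equality only for a linear layer. Both sides have product one, so equality holds in every layer. ∎

In particular, the Tanh/Swish mixture is only approximately scale invariant. The Taylor coefficients of Ref. [4] give $G(K)=K+\frac{12}{11}K^3+O(K^4)$ at $p_c=32/35$. Retuning $p$ to make some $K^\star>0$ a fixed point, without biases, leaves $\chi_\perp(K^\star)>1$ by Lemma 2.

### B. An exactly critical mixture

Equation (10) shows what a construction must do. The nonlinearity creates an excess susceptibility, and the squared mean must compensate for it at every $K$. We take the mean from the even part of GELU, for which this balance can be solved in closed form.

Fix $\eta\ge1$ and $\epsilon>0$ with $\eta\epsilon^2\le1/9$. Define

$$
\phi(z)=e^{-z^2/2},\qquad h(z)=\int_0^z\phi(t)\,dt,\qquad D(z)=\int_0^1e^{-z^2(1-t^2)/2}\,dt,
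$$

and

$$
w=\sqrt{1-\epsilon^2h^2-\eta\epsilon^2(1-D)},\qquad T=\epsilon^2(\eta D-\phi^2)-w'^2 .
\tag{11}
$$

Appendix A proves that $w^2>2/3$ and that $T$ has a real-analytic square root on $\mathbb R$. This root is even for $\eta>1$ and odd for $\eta=1$. The two activations are

$$
\boxed{\;\sigma_\pm(z)=z\big[\epsilon h+w\,(\cos\vartheta\pm\sin\vartheta)\big],\qquad \vartheta(z)=\int_0^z\frac{\sqrt{T(t)}}{w(t)}\,dt .\;}
\tag{12}
$$

They are real-analytic, and Appendix A also bounds their derivatives. They are not monotone, because $|\vartheta|$ grows like $\log|z|$.

*Proof of Theorem 1(b).* The function $zD=e^{-z^2/2}\int_0^ze^{t^2/2}dt$ satisfies $(zD)'=1-z^2D$. Integration by parts gives

$$
\langle zh\rangle_K=K\langle\phi\rangle_K=\frac K{\sqrt{1+K}},\qquad 
\langle z^2D\rangle_K=K\big(1-\langle z^2D\rangle_K\big).
$$

Therefore

$$
\langle z^2D\rangle_K=\frac K{1+K},\qquad \langle z^2(1-D)\rangle_K=\frac{K^2}{1+K}=\langle zh\rangle_K^2 .
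\tag{13}
$$

Write $\sigma_\pm=zu_\pm$, and let a bar denote the average over the two signs. The function $h$ is odd, while $w$ and $\cos\vartheta$ are even. Using $w^2\vartheta'^2=T$, we find

$$
\begin{aligned}
\bar u&=\epsilon h+\text{even},\\
\overline{u^2}&=\epsilon^2h^2+w^2+\text{odd}=1-\eta\epsilon^2(1-D)+\text{odd},\\
\overline{u'^2}&=\epsilon^2\phi^2+w'^2+w^2\vartheta'^2+\text{odd}=\eta\epsilon^2D+\text{odd}.
\end{aligned}
$$

With Eq. (13), the first two lines give

$$
m=\frac{\epsilon K}{\sqrt{1+K}},\qquad g=K-\eta m^2 .
$$

Hence $G(K)=K$. The third line and Lemma 2 give

$$
\chi_\perp=\frac gK+\langle z^2u'^2\rangle_K=1-\frac{\eta\epsilon^2K}{1+K}+\frac{\eta\epsilon^2K}{1+K}=1 .
$$

The ensemble is nonlinear because $m\ne0$. ∎

### C. The role of the mixture

Take $\eta=1$ and $\epsilon=1/3$, and choose $\sigma_+$ with probability $p$. Now $\vartheta$ is even, with $\vartheta=\frac{\sqrt{38}}{54}z^2+O(z^4)$, and $m$ does not depend on $p$. The calculation above gives

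$$
G_p(K)=K+(2p-1)\langle z^2w^2\sin2\vartheta\rangle_K=K+\frac{\sqrt{38}}9(2p-1)K^2+O(K^3).
\tag{14}
$$

The origin is stable for $\sigma_-$, as it is for Tanh, and unstable for $\sigma_+$, as it is for Swish. This is the competition proposed in Ref. [4]. Here the two drifts cancel identically at $p_c=1/2$, so $p_c$ does not depend on the input variance.

Mixing cannot usually be avoided.

**Proposition 1.** If a single nonlinear real-analytic activation with bounded first and second derivatives has a critical line, then $\eta=(2n-3)!!/[(n-3)!!]^2$ for some even $n\ge2$, with $(-1)!!=1$. The first allowed values are $1$, $15$ and $105$.

*Proof.* Write $\sigma=c_1z+c_nz^n+\cdots$ with $n\ge2$ and $c_n\ne0$. As $K\to0$, the left side of Eq. (10) is asymptotic to $(n-1)^2(2n-3)!!\,c_n^2K^{n-1}$. For odd $n$, the right side is $o(K^{n-1})$, a contradiction. For even $n$, it equals $\eta[(n-1)!!]^2c_n^2K^{n-1}+o(K^{n-1})$. Compare the coefficients. ∎

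The critical mixture also differs from ReLU in how it treats two inputs. At infinite width and common variance $K$, their correlation obeys

$$
c^+=\mathcal C(c)=\frac{\langle\sigma(z_1)\sigma(z_2)\rangle+\eta m^2}{K}.
$$

The Hermite expansion makes $\mathcal C$ a probability generating function, with $\mathcal C'(1)=1$ and $\mathcal C''(1)=K\langle\sigma''^2\rangle_K$. For $0\le c^{(0)}<1$, the standard asymptotics of critical branching processes [16] give

$$
1-c^{(l)}\sim\frac{2}{K\langle\sigma''^2\rangle_K\;l}.
$$

Thus the mixture combines the critical line of ReLU, whose correlations relax as $l^{-2}$, with the slower $l^{-1}$ law of smooth activations [17].

## IV. Finite-width scaling

### A. Shear

On a critical line, Lemma 1 gives $\mathbb EK^{(l)}=K_0$ exactly, at every width and depth. The response $B^{(l)}$ is not conserved, because of the term $SA^2$. Equation (7) and $2m'=\langle\sigma''\rangle_K$ give two expressions for its coefficient:

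$$
S=\eta\langle\sigma''\rangle_K^2,\qquad 
K^2S=\mathbb E(r-x,r-x)=\big\langle(z\sigma'-\sigma)^2\big\rangle_K+\eta\big\langle z\sigma'-\sigma\big\rangle_K^2 .
\tag{15}
$$

The function $z\sigma'-\sigma$ vanishes for ReLU. For a smooth nonlinear ensemble it cannot vanish identically, so $S(K)>0$ for every $K>0$.

The noise that feeds $A$ has strength

$$
v(K)=\big\langle(\sigma+\eta m)^2\sigma'^2\big\rangle_K .
\tag{16}
$$

This is also positive. Otherwise $(\sigma+\eta m)^2$, and hence $\sigma$, would almost surely be constant in $z$, contradicting $\chi_\perp=1$.

### B. The scaling limit

Let $\mathcal P_p=p\mathcal P_++(1-p)\mathcal P_-$, with $\mathcal P_\pm$ smooth. Assume that for some $p_c\in(0,1)$, the ensemble $\mathcal P_{p_c}$ is nonlinear and has a critical line. Taking $\mathcal P_+=\mathcal P_-$ covers any single such ensemble. Put $F=\partial_pG$ and $H=\partial_p\chi_\perp$. In the following theorem, $F$, $H$, $S$ and $v$ are evaluated at $p_c$.

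**Theorem 2.** Under these assumptions, fix $\eta$, $K_0>0$ and $\theta\in\mathbb R$, and set $p=p_c+\theta/\sqrt N$.

(a) As $N\to\infty$, the process $(K^{(l)},N^{1/4}A^{(l)},B^{(l)})$ at $l=\lfloor s\sqrt N\rfloor$ converges in law, uniformly on bounded intervals of $s$, to the solution of

$$
\begin{aligned}
dK&=\theta F(K)\,ds,\\
dy&=\theta F'(K)\,y\,ds+\sqrt{v(K)B}\;d\mathcal W,\\
dB&=\big[\theta H(K)B+S(K)y^2\big]ds,
\end{aligned}
\tag{17}
$$

started at $(K_0,0,1)$. Here $\mathcal W$ is a standard Brownian motion.

(b) Let $\theta=0$ and $\kappa=\sqrt{S(K_0)v(K_0)}$. For each fixed $\tau\ge 0$, at $l=\lfloor\tau\sqrt N/\kappa\rfloor$,

$$
\log B^{(l)}\Longrightarrow\int_0^\tau X_t^2\,dt,\qquad \mathbb EB^{(l)}\longrightarrow\cosh\tau .
\tag{18}
$$

The process $X$ does not depend on the ensemble. With a standard Brownian motion $\widetilde{\mathcal W}$, it solves

$$
dX=-\tfrac12X^3\,dt+d\widetilde{\mathcal W},\qquad X_0=0 .
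\tag{19}
$$

Almost surely,

$$
\lim_{\tau\to\infty}\frac1{2\tau}\int_0^\tau X_t^2\,dt=\frac{\Gamma(3/4)}{\Gamma(1/4)}\approx0.338 .
\tag{20}
$$

(c) Let $\theta=0$. Then $\max_{l\le L_N}|B^{(l)}-1|\to0$ in probability if and only if $L_N=o(\sqrt N)$.

The limit depends on depth, width and detuning only through $(p-p_c)L$ and $L/\sqrt N$. In the notation of Ref. [4], this means $\nu=1$ and $\alpha=1/2$. Equation (20) gives a positive Lyapunov exponent $0.338\,\kappa/\sqrt N$ per layer, with $N\to\infty$ taken before $\tau\to\infty$. For ReLU, fluctuations of the response become important only at $L\sim N$ [10].

*Proof.* We use the following form of the diffusion approximation theorem, obtained from Ref. [18, Sec. 11.2] by cutting off outside compact sets. Consider Markov chains with time step $\delta_N\to0$, started at a fixed point of an open set $\mathcal U\subset\mathbb R^d$. Suppose that their increments satisfy, uniformly on compact subsets of $\mathcal U$,

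$$
\delta_N^{-1}\mathbb E\,\Delta Y\to\mathsf b,\qquad \delta_N^{-1}\operatorname{Cov}\Delta Y\to\mathsf s\mathsf s^T,\qquad \delta_N^{-1}\mathbb E|\Delta Y|^4\to0 .
$$

Suppose also that $\mathsf b$ and $\mathsf s$ are locally Lipschitz and that the solution of $dY=\mathsf b\,ds+\mathsf s\,d\mathcal W$ never leaves $\mathcal U$. Then the chains converge in law to this solution, uniformly on bounded time intervals.

We apply this with $\delta_N=N^{-1/2}$, $Y=(K,y,B)$, $y=N^{1/4}A$ and $\mathcal U=\{K>0,\ B>0\}$. The estimates in the next two steps are uniform on compact subsets of $\mathcal U$.

*Drift.* The functions $G_p$, $\chi_{\perp,p}$ and $S_p$ are polynomials in $p$ with coefficients analytic in $K$. Lemma 1 therefore gives

$$
\begin{aligned}
\sqrt N\,\mathbb E\Delta K&\to\theta F,\\
\sqrt N\,\mathbb E\Delta y&\to\theta F'y,\\
\sqrt N\,\mathbb E\Delta B&\to\theta HB+Sy^2 .
\end{aligned}
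$$

*Noise.* Each inner product in Eq. (5) has the form

$$
(f,\tilde f)=(1-\varrho)\,\frac1N\sum_jf_j\tilde f_j+N\varrho\,\Big(\frac1N\sum_jf_j\Big)\Big(\frac1N\sum_j\tilde f_j\Big).
$$

The summands are independent and have moments of all orders. By the Marcinkiewicz–Zygmund inequality, each inner product differs from its mean by $O(N^{-1/2})$ in every $L^q$ with $q<\infty$. Consequently $\Delta K$ and $\Delta B$ are $O(N^{-1/2})$ in $L^4$ and contribute no limiting noise. For the remaining coordinate,

$$
\Delta y=N^{1/4}\sqrt{B_\perp}\,(x,n)+O_{L^4}(N^{-1/2}),\qquad B_\perp\to B .
$$

Averaging over the $\zeta_j$ gives

$$
N\,\mathbb E(x,n)^2=\mathbb E\Big[\Big(x_1+\varrho\sum_{j\ne1}x_j\Big)^2\sigma_1'(z_1)^2\Big]\to v(K).
$$

Hence $\sqrt N\operatorname{Var}\Delta y\to vB$. Also $\mathbb E|\Delta Y|^4=O(N^{-1})$, as required.

*No exit.* Both components have positive weight at $p_c$, so both satisfy $\sigma(0)=0$. Thus $|F(K)|\le CK$, and the limiting $K$ remains in a compact subset of $(0,\infty)$ on every bounded time interval. On such an interval, $B\ge e^{-Cs}$. Itô's formula and Grönwall's inequality, applied up to the exit times of bounded sets, give $\mathbb E[y^2+B]\le Ce^{Cs}$. The solution never leaves $\mathcal U$. This proves (a).

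*The critical point.* For $\theta=0$, the limiting $K$ equals $K_0$. Set $t=\kappa s$ and $X=y\sqrt{S/(\kappa B)}$. Equation (17) gives $d\log B=X^2dt$, and Itô's formula gives Eq. (19). This proves the first limit in Eq. (18).

The limiting means satisfy

$$
\partial_s\mathbb EB=S\,\mathbb Ey^2,\qquad \partial_s\mathbb Ey^2=v\,\mathbb EB,
$$

so $\mathbb EB=\cosh\kappa s$. Appendix B proves that $\mathbb E[(B^{(l)})^2]\le e^{Cl/\sqrt N}$ at finite width. The variables $B^{(l)}$ are therefore uniformly integrable for $l=O(\sqrt N)$, and their means converge.

The diffusion $X$ is ergodic, with invariant density proportional to $e^{-x^4/4}$. The second moment of this density is $2\Gamma(3/4)/\Gamma(1/4)$. The ergodic theorem gives Eq. (20), which completes (b).

Finally, the limiting $B$ is continuous and starts at one, which gives stability for $L_N=o(\sqrt N)$. If $L_N\ge c\sqrt N$ along a subsequence, stability fails because $\int_0^\tau X_t^2dt>0$ almost surely for every $\tau>0$. This proves (c). ∎

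## V. Neurons with several inputs

### A. Complex neurons

The obstruction of Theorem 1(a) is specific to real scalar neurons. Consider independent circular complex Gaussian weights of variance $1/N$. The variance map is then $\langle|\sigma|^2\rangle_K$, and the transverse susceptibility is $\frac12\langle\|J_\sigma\|_F^2\rangle_K$, where $J_\sigma$ is the real $2\times2$ Jacobian. The rational activation

$$
\sigma(z)=\frac{2|z|^2+z\,(1-|z|^2)}{1+|z|^2},\qquad z\in\mathbb C,
\tag{21}
$$

has an exact critical line.

To check this, write $z=re^{i\varphi}$ and $\Theta=2\arctan r$, which is the profile of the Belavin–Polyakov instanton [19]. Then $\sigma=r(\sin\Theta+e^{i\varphi}\cos\Theta)$ and $r\Theta'=\sin\Theta$. On every circle, the mean of $|\sigma|^2$ is $r^2$, and the mean of $\|J_\sigma\|_F^2$ is $1+r^2\Theta'^2+\cos^2\Theta=2$.

### B. Stability to depth $o(N)$

The instability in Theorem 2 is seeded by fluctuations of $A$. These disappear if each layer preserves the norm exactly. Known activations achieve this by sorting groups of neurons, which introduces kinks [20,21]. We ask how large a group must be to do it smoothly.

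A **critical block** of size $k$ is a $C^2$ map $\gamma:\mathbb R^k\to\mathbb R^k$, with bounded first and second derivatives, such that

$$
|\gamma(q)|=|q|\ \text{ for all }q,\qquad \mathbb E_{q\sim\mathcal N(0,KI)}\|J_\gamma(q)\|_F^2=k\ \text{ for all }K>0 .
\tag{22}
$$

**Theorem 3.** (a) A nonlinear critical block exists if and only if $k\ge4$. For every $k\ge4$, it can be chosen real-analytic.

(b) Let $N\ge2$ be a multiple of $k$. Alternate independent Haar orthogonal matrices with a critical block applied to each group of $k$ coordinates, without biases. For an input of squared norm $NK_0>0$, every layer has the same norm. For a displacement orthogonal to the input, $B^{(l)}=|\dot z^{(l)}|^2/|\dot z^{(0)}|^2$ satisfies

$$
\mathbb E\max_{l\le L}\big(B^{(l)}-1\big)^2\le\frac{CL}{N}\qquad(L\le N),
\tag{23}
$$

where $C$ depends only on $\gamma$ and $K_0$.

*Proof of (a).* Write $\gamma(r\omega)=r\,u(r,\omega)$, with $\omega$ and $u$ on the unit sphere $\mathbb S^{k-1}$. Then

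$$
\|J_\gamma\|_F^2=1+r^2|\partial_ru|^2+|\nabla_\omega u|^2 .
$$

By uniqueness of the Laplace transform, the second condition in Eq. (22) is equivalent to

$$
r^2\,\overline{|\partial_ru|^2}+\overline{|\nabla_\omega u|^2}=k-1\qquad\text{for all }r>0,
\tag{24}
$$

where a bar now denotes the spherical average.

As $r\to0$, $u$ tends to the orthogonal map $J_\gamma(0)$. For $k=1$, continuity makes $u$ independent of $r$. For $k=2,3$, each $u(r,\cdot)$ has degree $\pm1$, so $\overline{|\det\nabla_\omega u|}\ge1$. It follows that $\overline{|\nabla_\omega u|^2}\ge k-1$. For $k=2$ this is the Cauchy–Schwarz inequality, and for $k=3$ it follows from $|\nabla_\omega u|^2\ge2|\det\nabla_\omega u|$. Equation (24) then forces $\partial_ru=0$. Hence $\gamma$ is linear for $k\le3$.

On $\mathbb S^3$, conformal maps have lower energy than the identity, a classical fact about harmonic maps [22]. We use the energy they save to pay for a dependence on $r$. Identify $\mathbb R^4$ with the quaternions, and for $0\le a<1$ let

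$$
M_a(\omega)=(\omega+a)(1+a\omega)^{-1}.
$$

Appendix C shows that

$$
\overline{|\nabla_\omega M_a|^2}=3(1-a^2),\qquad \overline{|\partial_aM_a|^2}=3,\qquad \overline{(\mathbf iM_a)\cdot\partial_aM_a}=0 .
\tag{25}
$$

For $u=e^{\mathbf i\psi(r)}M_{a(r)}(\omega)$, Eq. (24) therefore reduces to $r^2\psi'^2=3(a^2-r^2a'^2)$. One solution is

$$
a(r)=\frac r{2\sqrt{1+r^2}},\qquad \psi(r)=\frac{\sqrt3}2\int_0^r\frac{t\sqrt{2+t^2}}{(1+t^2)^{3/2}}\,dt .
$$

The resulting block is

$$
\gamma(q)=e^{\mathbf i\psi(|q|)}\,\big(q+\mu|q|^2\big)(1+\mu q)^{-1},\qquad \mu=\frac1{2\sqrt{1+|q|^2}} .
\tag{26}
$$

It is real-analytic, because $\psi$ is even and analytic and $|\mu q|<1/2$. For $n\ge1$, the $n$th derivatives of $\mu q$ and $\psi(|q|)$ are $O(|q|^{-n})$ at infinity. Thus the derivatives of $\gamma$ are bounded. The block is nonlinear because $\partial_ru\ne0$. For $k>4$, act as the identity on the remaining coordinates.

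*Proof of (b).* Every layer preserves $|z|$. Differentiating $|\gamma(q)|^2=|q|^2$ shows that it also preserves $z\cdot\dot z=0$. By Haar invariance, $B^{(l)}$ is a product of $l$ independent copies of

$$
Z=\big|J\big(\sqrt{NK_0}\,e_1\big)\,e_2\big|^2 .
$$

Here $(e_1,e_2)$ is a uniformly random orthonormal pair, and $J$ is the block-diagonal Jacobian of the activation.

Each block of $e_1$ has a uniform direction given its length, so Eq. (24) gives $\mathbb E\|J\|_F^2=N$. Averaging first over $e_2$,

$$
\mathbb EZ=\frac{N-\mathbb E|Je_1|^2}{N-1}=1+O(N^{-1}).
$$

To bound the variance, obtain $(e_1,e_2)$ by Gram–Schmidt from independent standard Gaussian vectors $\xi,\xi'$. Then $\sqrt N e_1=c_1\xi$ and $\sqrt Ne_2=c_2\xi'+c_3\xi$. The scalars $c_1-1$, $c_2-1$ and $c_3$ are $O(N^{-1/2})$ in each fixed $L^q$ for large $N$. Since $J_\gamma$ is bounded and Lipschitz,

$$
Z=\frac1N\big|J(\sqrt{K_0}\,\xi)\,\xi'\big|^2+O_{L^2}(N^{-1/2}).
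$$

The first term is an average of $N/k$ independent variables with finite variance. Hence $\operatorname{Var}Z=O(N^{-1})$.

For large $N$, the martingale $B^{(l)}/(\mathbb EZ)^l$ has variance at most $e^{Cl/N}-1$, and $(\mathbb EZ)^l=1+O(l/N)$ for $l\le N$. Doob's inequality gives Eq. (23). The finitely many smaller widths are absorbed into $C$. ∎

## VI. Outlook

Smoothness and exact statistical scale invariance are compatible, and the conditions are sharp. With real scalar neurons, the weights need total correlation at least one, and a mixture of two activations then suffices. These networks keep their response stable up to depth $o(\sqrt N)$. With orthogonal weights, norm-preserving blocks extend this to $o(N)$, and four is the smallest block size that allows a smooth nonlinear solution.

We have not proved anything about training. Nor do we claim that higher input derivatives stay bounded with depth; for independent weights they are known to grow at criticality [23]. It remains open whether a single analytic activation has a critical line at any of the values allowed by Proposition 1. Theorem 2 also leaves open depths much larger than $\sqrt N$, in particular $L\sim N$, where the random motion of $K$ along the critical line becomes important.

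## Appendix A: Regularity of the critical mixture

We have $h^2\le\pi/2$, $0<D\le1$ and $\epsilon^2\le\eta\epsilon^2\le1/9$. Therefore

$$
w^2\ge1-\frac{\pi/2+1}{9}>\frac23 .
$$

Put $\Delta=D-\phi^2$. Since $D\ge\phi$ and $|h|\le|z|$,

$$
\Delta\ge\phi^2\big(e^{z^2/2}-1\big)\ge\tfrac12z^2\phi^2\ge\tfrac12h^2\phi^2 .
\tag{A1}
$$

Next let $b=z^2(1-t^2)/2$, so that $0\le b\le z^2/2$ for $t\in[0,1]$. Jensen's inequality gives

$$
D'^2\le\int_0^1z^2(1-t^2)^2e^{-2b}\,dt\le2\int_0^1be^{-2b}\,dt\le2\int_0^1\big(e^{-b}-e^{-2b}\big)dt\le2\Delta .
\tag{A2}
$$

Now $ww'=-\epsilon^2(h\phi-\eta D'/2)$ and $1+\eta/2\le3\eta/2$. Equations (A1) and (A2) imply

$$
w'^2\le\frac32\,\epsilon^4\cdot2\Delta\,\Big(1+\frac\eta2\Big)^2\le\frac{27}4\eta^2\epsilon^4\Delta\le\frac34\eta\epsilon^2\Delta .
$$

It follows that

$$
T\ge\epsilon^2\Big[\frac\eta4\Delta+(\eta-1)\phi^2\Big]\ge\epsilon^2\phi^2\Big[\frac{\eta z^2}8+\eta-1\Big].
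\tag{A3}
$$

The function $T$ is even and analytic. For $\eta>1$ it is strictly positive, and we take its positive root. For $\eta=1$ we have $T(0)=0$, and $T/z^2$ is analytic and strictly positive by Eq. (A3). We then take $\sqrt T=z\sqrt{T/z^2}$. In this case

$$
T=\epsilon^2\Big(\frac23-\frac{16}9\epsilon^2\Big)z^2+O(z^4),
$$

which gives the expansion of $\vartheta$ used in Eq. (14).

It remains to bound the derivatives at infinity. We have

$$
zD(z)=\int_0^\infty e^{-t^2/2}\sin(tz)\,dt,
$$

since both sides solve $f'=1-zf$ with $f(0)=0$. Repeated integration by parts, applied to this integral and to its derivatives, gives $D\sim z^{-2}$ and $D^{(n)}=O(|z|^{-2-n})$. Hence $T\sim\eta\epsilon^2z^{-2}$, and for $n\ge1$,

$$
w^{(n)},\,T^{(n)}=O(|z|^{-2-n}),\qquad \vartheta^{(n)}=O(|z|^{-n}).
$$

Therefore $\sigma_\pm^{(n)}=O(|z|^{1-n})$ for every $n\ge1$.

## Appendix B: A second-moment bound at finite width

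We work on the critical line. Constants depend only on $\Lambda$ and $\eta$. Put $\hat A=A/\sqrt K$, so that $B=\hat A^2+B_\perp$, with $\hat A=0$ if $K=0$.

Suppose first that $K>0$. Let $\hat x=x/\sqrt K$, $\hat r=r/\sqrt K$ and $\|f\|=(f,f)^{1/2}$. Since $|x_j|,|r_j|\le\Lambda|z_j|$, the entries of $\hat x$, $\hat r$ and $n$ have moments bounded uniformly in $K$. Their inner products therefore fluctuate by $O(N^{-1/2})$ in every $L^q$ with $q<\infty$, uniformly in $K$. By Eq. (7), the means of $(\hat x,\hat x)$, $(\hat x,\hat r)$ and $(n,n)$ equal one.

Equation (5) becomes

$$
\hat A^+=\hat A\,U+\sqrt{B_\perp}\,\frac{(\hat x,n)}{\|\hat x\|},\qquad U=\frac{(\hat x,\hat r)}{\|\hat x\|},
$$

with both ratios set to zero when $\hat x=0$. On the event $\|\hat x\|\ge1/2$,

$$
|U-1|\le2\,|(\hat x,\hat r)-1|+2\,|(\hat x,\hat x)-1| .
$$

The complementary event has probability $O(N^{-4})$, and $|U|\le\|\hat r\|$ always. Hence $U-1=O(N^{-1/2})$ in $L^4$.

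Given the $z_j$ and $\sigma_j$, the ratio $(\hat x,n)/\|\hat x\|$ is a centered Gaussian of variance at most $\Lambda^2(1+\eta)/N$. Thus

$$
N\,\mathbb E(\hat A^+)^4\le\Big(1+\frac C{\sqrt N}\Big)N\hat A^4+C\hat A^2B+\frac{CB^2}N .
\tag{B1}
$$

Likewise, $B^+=\hat A^2(\hat r,\hat r)+2\hat A\sqrt{B_\perp}\,(\hat r,n)+B_\perp(n,n)$ has $L^2$ norm at most $(1+C/\sqrt N)B+C\hat A^2$. Since $\hat A^2\le B$,

$$
\mathbb E(B^+)^2\le\Big(1+\frac C{\sqrt N}\Big)B^2+C\hat A^2B .
\tag{B2}
$$

If $K=0$, then $\hat A^+=0$ and $B^+=B\,(n,n)$. Both bounds still hold, because $\chi_\perp(0)=1$ by continuity.

Set $\Psi=B^2+N\hat A^4$, and note that $\hat A^2B\le\Psi/(2\sqrt N)$. Adding Eqs. (B1) and (B2) gives $\mathbb E\Psi^+\le(1+C/\sqrt N)\Psi$. Since $\Psi^{(0)}=1$, we obtain $\mathbb E[(B^{(l)})^2]\le e^{Cl/\sqrt N}$.

## Appendix C: Averages of the conformal maps of $\mathbb S^3$

Write $\omega=\cos t+\mathbf n\sin t$, with $\mathbf n$ a unit imaginary quaternion. Under the uniform measure, $\mathbf n$ is uniform and $t$ has density $(2/\pi)\sin^2t$ on $[0,\pi]$. We have

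$$
M_a(\omega)=\cos\tilde t+\mathbf n\sin\tilde t,\qquad \tilde t=t-2\arg(1+ae^{it}).
$$

Define

$$
f(t)=\frac{\sin t}{|1+ae^{it}|^2}=\sum_{j\ge1}(-a)^{j-1}\sin jt .
$$

Direct calculation gives

$$
\partial_t\tilde t=\frac{\sin\tilde t}{\sin t}=\frac{(1-a^2)f}{\sin t},\qquad \partial_a\tilde t=-2f .
$$

The map is therefore conformal, and Parseval's identity yields

$$
\overline{|\nabla_\omega M_a|^2}=3(1-a^2)^2\,\frac2\pi\int_0^\pi f^2\,dt=3(1-a^2).
$$

Next,

$$
2f\sin t=1-a\cos t-(1-a^2)\sum_{j\ge2}(-a)^{j-2}\cos jt,
$$

so a second use of Parseval's identity gives

$$
\overline{|\partial_aM_a|^2}=\frac2\pi\int_0^\pi(2f\sin t)^2\,dt=2+a^2+(1-a^2)=3 .
$$

Finally, $(\mathbf iM_a)\cdot\partial_aM_a=(\mathbf i\cdot\mathbf n)\,\partial_a\tilde t$, whose average over $\mathbf n$ is zero. This proves Eq. (25).
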